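# Optimal simultaneous confidence bands for spatio-temporal regression over an entire infinite-dimensional covariate space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Deb, Karmakar and Roy (2026) regress a spatial response on an infinite-dimensional covariate that satisfies a polynomially decaying moment contraction (PMC) condition with exponent $\tau>2$. Their simultaneous confidence band is asymptotic, holds at one site and on a separated set of covariate values, contains a slack that does not shrink, and needs dense spatial sampling. We construct a band that covers a Hölder mean at all covariate values and all sites, for every sample size, when the errors have two moments. For every $\tau>1/2$, and with as few as one random site per timepoint, its width at $x$ is governed by the ball around $x$ of probability $n^{-\kappa}$, for any $\kappa<1-1/(2\tau)$. This exponent is sharp, even for pointwise intervals from noiseless data. Under the dependence assumptions of Roy et al., and for rapidly varying small-ball probabilities, the band is asymptotically as short as the best honest pointwise interval, constant included.

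## 1 Introduction

A network of air-quality sensors seldom reports from the same stations for long, and a natural predictor of its next readings is the whole record of pollution and weather so far. An analyst may ask for which histories, and at which places, the expected concentration exceeds a legal limit. An answer requires a confidence statement that holds jointly over a continuum of sites and an infinite-dimensional set of histories.

Roy, Deb, Karmakar and Roy (2026), henceforth RDKR, describe such data by the model
$$Y_t(s)=\mu(X_t,s)+\sigma(X_t,s)\,\epsilon_t(s),\qquad s\in\mathcal S=[0,1]^d. \tag{1}$$
The covariate $X_t$ lies in a separable Hilbert space $\chi$, in their case a weighted $\ell^2$ space, and may include lagged responses. We number the timepoints $1,\dots,n$. The data are
$$\mathcal D=\{(X_t,\,s,\,Y_t(s)):\ s\in S_t,\ 1\le t\le n\},$$
where the finite list of sites $S_t$ changes with $t$. Our goal is a band for $\mu$ on all of $\chi\times\mathcal S$ that is as narrow as possible.

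### 1.1 Existing literature and our contribution

For dependent Euclidean covariates, simultaneous bands were developed by Zhao and Wu (2008), Liu and Wu (2010) and Luo and Zhou (2026). For dependent functional covariates, Masry (2005) and Hong and Linton (2020) proved pointwise central limit theorems. Uniform rates in the functional case are usually obtained on sets of controlled entropy (Ferraty et al. 2010; Bouka 2026). Guha Niyogi and Dey (2026) treat independent data with measurement error. They give uniform error bounds without a covering argument, and asymptotic bands over a compact product cube. It is also known that, for independent functional data, minimax rates are slower than any power of $n$ and the bias dominates (Mas 2012; Meister 2016).

The closest result is Theorem 5 of RDKR. It gives an asymptotic band at one fixed site, over a bounded set of covariate values whose kernel windows are disjoint. The half-width is a Gumbel-calibrated term plus a fixed positive slack. The assumptions include PMC with $\tau>2$, a bound on joint small-ball probabilities, windows of probability much larger than $n^{-1/2}$, and many more than $\sqrt n$ sites at every timepoint. We improve this theorem in three respects.

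- **(a) Coverage.** Our band holds for every $n$, over all of $\chi\times\mathcal S$, with no separation, entropy condition or fixed slack (Theorem 1).
- **(b) Width.** We need only $\tau>1/2$, no joint small-ball condition, and one random site per timepoint. Windows of probability $n^{-\kappa}$ can be used, uniformly in their centre, for every $\kappa<1-1/(2\tau)$. Under the dependence assumptions of RDKR, every $\kappa<1$ is allowed (Theorem 2).
- **(c) Optimality.** Neither exponent can be increased (Theorem 3). For rapidly varying small-ball probabilities, the band attains the exact asymptotic length of the best honest pointwise interval (Corollary 2 and Theorem 4).

We change the estimator, since Proposition 1 shows that the kernel estimator can fail without separation. Our band is conservative, and we claim no Gumbel limit. Like the bias-aware intervals of Donoho (1994) and Armstrong and Kolesár (2018), it takes bounds on the smoothness and the variance as inputs. A fixed-slack statement like that of RDKR needs no such inputs (Corollary 1).

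Several tools come from elsewhere. Balls with a margin are known to have dimension-free combinatorial complexity (Bourneuf et al. 2025; Ashlagi et al. 2026; Ivanov et al. 2026). Lagged responses call for a sequential form of this fact. We obtain it from the perceptron bound of Novikoff (1962) and the device of encoding a learner by its mistake times (Ben-David et al. 2009). Heavy tails are handled by the estimator of Catoni (2012), in a martingale form as in Wang and Ramdas (2023).

Section 2 constructs the band, Section 3 states its properties, and Section 4 works out two examples. Section 5 concludes. The proofs are in the supplementary material.

### 1.2 Notations

The norm of $\chi$ is $\|\cdot\|$, and $B(x,h)$ is the closed ball. On $\mathcal S$ we use the maximum norm $|\cdot|$. We write $\mathcal Q_l$ for a partition of $\mathcal S$ into $l^d$ cubes of side $1/l$. When the $X_t$ have a common law $P$, we put
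$$\phi_x(h)=P(B(x,h)),\qquad r_x(p)=\inf\{h\ge0:\phi_x(h)\ge p\}.$$
Thus $r_x(p)$ is the radius of the smallest ball around $x$ of probability at least $p$. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

## 2 Nonparametric estimation

### 2.1 Mathematical framework

Coverage rests on two assumptions.

**(A1)** There is a filtration $(\mathcal F_t)$ such that $X_t$ and $S_t$ are $\mathcal F_t$-measurable. The error at each site of $S_t$ is $\mathcal F_{t+1}$-measurable, and given $\mathcal F_t$ it has mean zero and variance at most one. Also, $|\sigma(x,s)|\le\bar\sigma(1+\|x\|)$ for some $\bar\sigma>0$.

**(A2)** For some $L,L'>0$ and $\beta,\gamma\in(0,1]$,
$$|\mu(x,s)-\mu(x',s')|\le L\|x-x'\|^\beta+L'|s-s'|^\gamma .$$

The spatial correlation of the errors is unrestricted, and both covariates and sites may react to past responses.

The remaining assumptions concern only the width. Suppose that $X_t=G_t(\dots,Z_{t-1},Z_t)$ with iid $Z_j$. Let $X_t^{*m}$ be obtained by replacing $Z_{t-m}$ with an independent copy, and $X_t^{(m)}$ by replacing all $Z_j$ with $j\le t-m$. The dependence measure of Wu (2005) is $\theta_2(m)=\sup_t(\mathbb E\|X_t-X_t^{*m}\|^2)^{1/2}$.

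**(A3)** (PMC) The $X_t$ have a common law $P$ with finite second moment, and $\theta_2(m)=O(m^{-\tau})$ for some $\tau>1/2$.

**(A4)** Let $\mathcal G_t$ be generated by $X_1,\dots,X_t,S_1,\dots,S_{t-1}$. There are $a_0,c_0\in(0,1]$ and $\nu_n\in[1,\infty]$ such that, for large $n$ and all $t\le n$, $l\le n^{a_0}$ and $Q\in\mathcal Q_l$,
$$\mathbb P(S_t\cap Q\neq\emptyset\mid\mathcal G_t)\ge c_0\min(1,\nu_nl^{-d}).$$

One may read $\nu_n$ as the number of sites per timepoint. A single site with conditional density bounded below gives $\nu_n=1$. The deterministic designs of RDKR have covering radius $o(n^{-1/(2d)})$, so they satisfy (A4) with $\nu_n=\infty$.

### 2.2 Estimation methodology

In infinite dimension, a slight movement of a ball can sort the observations by the signs of their errors.

**Proposition 1.** *Let $Y_t(s)=\xi_t$, where the $\xi_t$ are iid random signs, so that $\mu\equiv0$. There are bounded iid covariates in $\ell^2$, independent of the signs, and bandwidths $h_n\to0$ with the following property. With probability tending to one, the uniform-kernel estimate equals $1$ at some $x$ with $\|x\|\le2$ and $\phi_x(h_n)\ge c/(\log n)^2$.*

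We therefore alter the window inside a thin shell, whose relative thickness is $\eta$. Algorithm 1 passes through the covariates in time order and guesses whether each is close to $x$. It corrects a guess only when the guess is clearly wrong. For $z\in\chi$, put $\Phi(z)=(2z,-1)\in\chi\times\mathbb R$.

> **Algorithm 1: selection of the window**
>
> **Input:** $x\in\chi$, $h>0$, $\eta\in(0,1]$ and $X_1,\dots,X_n$.
>
> If no $X_t$ lies in $B(x,h)$, return $A=M=\emptyset$. Otherwise let $t_0$ be the first such time, and set $A=M=\{t_0\}$ and $\theta=0\in\chi\times\mathbb R$. For $t=t_0+1,\dots,n$:
>
> 1. Put $z=(X_t-X_{t_0})/h$. If $\|z\|>2$, skip this $t$.
> 2. Guess $g=1$ if $f_\theta(z):=1+\eta-\|z\|^2+\langle\theta,\Phi(z)\rangle\ge0$, and $g=-1$ otherwise.
> 3. If $g=-1$ and $\|X_t-x\|\le h$, or if $g=1$ and $\|X_t-x\|>(1+\eta)h$, make a correction: reverse $g$, add $t$ to $M$, and then add $g\eta\Phi(z)/17$ to $\theta$.
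> 4. If now $g=1$, add $t$ to $A$.
>
> **Output:** the window $A$ and its code $M$.

**Proposition 2.** *The output satisfies $|M|\le35/\eta^2$ and*
$$\{t:X_t\in B(x,h)\}\subseteq A\subseteq\{t:X_t\in B(x,(1+\eta)h)\}.$$
*Moreover, given $h$ and $\eta$, each nonempty $M\subseteq\{1,\dots,n\}$ determines Borel functions $a_t^M(X_1,\dots,X_t)\in\{0,1\}$, not depending on $x$, such that $A=\{t:a_t^M=1\}$ whenever the code is $M$. They vanish unless $t\ge\min M$ and $\|X_t-X_{\min M}\|\le2h$.*

Thus all centres $x\in\chi$ are served by at most $(n+1)^{35/\eta^2}$ selection rules, none of which looks into the future.

Fix $(x,s)$ and a triple $k=(h,\eta,l)$. Let $Q\in\mathcal Q_l$ contain $s$, and let $T=\{t\in A:S_t\cap Q\ne\emptyset\}$. For $t\in T$, let $u_t$ be the first site of $S_t$ in $Q$. For a level $\alpha\in(0,1)$, put
$$N=|T|,\qquad \Lambda=(|M|+d+5)\log n+\log(55/\alpha).$$
If $N>2\Lambda$, define
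$$v=\bar\sigma(1+\|X_{t_0}\|+2h),\qquad \rho=v\sqrt{\frac{2\Lambda}{N-2\Lambda}},\qquad\lambda=\frac{\rho}{v^2+\rho^2}. \tag{2}$$
The estimate $\widehat\mu_k(x,s)$ is the unique solution $y$ of
$$\sum_{t\in T}\psi\big(\lambda(Y_t(u_t)-y)\big)=0,\qquad\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2). \tag{3}$$
Its half-width is
$$W_{n,k}(x,s)=L\{(1+\eta)h\}^\beta+L'l^{-\gamma}+\rho .$$
If $N\le2\Lambda$, we set $\widehat\mu_k=0$ and $W_{n,k}=\infty$.

### 2.3 Choice of the bandwidths

Let $\mathcal K_n$ consist of the $10n^4$ triples with
$$h\in\{j/n:1\le j\le10n^2\},\qquad\eta\in\{1,1/2,\dots,1/n\},\qquad l\in\{1,\dots,n\}.$$
At each $(x,s)$ we select a triple in $\mathcal K_n$ that minimizes $W_{n,k}(x,s)$. We denote the resulting estimate and half-width by $\widehat\mu(x,s)$ and $W_n(x,s)$. This choice uses no knowledge of $P$, $\tau$ or $\nu_n$. The half-width depends on the data only through the *design*, by which we mean the covariates and the sites.

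## 3 Theoretical properties

### 3.1 Simultaneous coverage

**Theorem 1.** *Assume (A1), and fix $n$ and $\alpha$. There is an event of probability at least $1-\alpha$ on which, for all $x\in\chi$, $s\in\mathcal S$ and $k\in\mathcal K_n$ with $N>2\Lambda$,*
$$|\widehat\mu_k(x,s)-\mu(x,s)|\le\rho+\sup_{\|y-x\|\le(1+\eta)h,\ |u-s|\le1/l}|\mu(y,u)-\mu(x,s)|. \tag{4}$$
*If (A2) also holds, then on this event*
$$|\widehat\mu(x,s)-\mu(x,s)|\le W_n(x,s)\quad\text{for all }(x,s)\in\chi\times\mathcal S .$$

### 3.2 Width of the band

Put $\kappa_\tau=1-1/(2\tau)$. The first case of the next theorem uses no dependence condition beyond PMC. The second adds a summed form of the joint small-ball condition of RDKR, who bound each summand by $C\phi_x^2(h)$.

**(A5)** There are $\chi_0\subseteq\chi$ and $C_0<\infty$ such that, for all $x\in\chi_0$ and all $h,t,m$,
$$\sum_{j=1}^m\mathbb P\big(X_t\in B(x,h),\,X_{t+j}\in B(x,h)\big)\le C_0\{\phi_x(h)+m\phi_x^2(h)\}.$$

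**Theorem 2.** *Assume (A3) and (A4), and let $\kappa>0$. Suppose that one of the following holds.*

- *(a) $\kappa<\kappa_\tau$.*
- *(b) $\kappa<\min(1,2\tau-1)$, and (A5) holds.*
- *(c) $\kappa<1$, and there is $\vartheta>0$ such that $\sup_t\mathbb E\|X_t-X_t^{(m)}\|^q=O(m^{-q\vartheta})$ for every $q\ge2$.*

*In cases (a) and (c) put $\chi_0=\chi$. Then there is $c>0$ such that, with probability tending to one,*
$$W_n(x,s)\le L\,r_x(n^{-\kappa})^\beta+n^{-c}(1+\|x\|) \tag{5}$$
*for all $s\in\mathcal S$ and all $x\in\chi_0$ with $\|x\|\le n$. This remains true if the inputs $L'$ and $\bar\sigma$ grow like $n^{o(1)}$ and $\alpha\ge1/n$.*

No assumption is made on the shape of $\phi_x$. The noise, the spatial smoothing and the simultaneity affect only the second term of (5).

Theorems 1 and 2 also give a result that needs no known constants.

**Corollary 1.** *Assume (A1) and the conditions of Theorem 2, and let $\mu$ be uniformly continuous on bounded sets. Compute $\widehat\mu$ with the inputs $L=L'=\beta=\gamma=1$, $\bar\sigma=\log n$ and $\alpha=1/n$. For $R<\infty$ and $h_n\to0$, let*
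$$\chi_n=\{x\in\chi_0:\|x\|\le R,\ \phi_x(h_n)\ge n^{-\kappa}\}.$$
*Then $\sup_{\chi_n\times\mathcal S}|\widehat\mu-\mu|\to0$ in probability.*

Hence a band with any fixed slack has coverage tending to one, jointly over all sites and over the unseparated set $\chi_n$. The bandwidth condition of RDKR confines them to points with $\phi_x(h_n)\ge n^{-1/2}$, whereas $\kappa_\tau>3/4$ throughout their range $\tau>2$.

### 3.3 Optimality

Fix $(x,s)$, a level $\alpha<1/2$ and the law of the design. An interval $I_n$ computed from the data is *honest* if it contains $\mu(x,s)$ with probability at least $1-\alpha$ in every model with this design that satisfies (A1) and (A2). It may use the law of the design, and it need not cover at any other point. We write $|I_n|$ for its length.

**Theorem 3.** *Let $P$ be any law on $\chi$ with finite second moment, and let the sites be arbitrary. In each of the following cases, every honest interval satisfies*
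$$\liminf_{n\to\infty}\mathbb P\big(|I_n|\ge2L\,r_x(n^{-\kappa})^\beta\big)\ge1-2\alpha$$
*in the model $\mu\equiv0$, $\sigma\equiv0$.*

- *(a) The covariates are any sequence with marginal law $P$, and $\kappa>1$.*
- *(b) For a given $\tau>1/2$, the covariates are a certain strictly stationary sequence with marginal law $P$ that satisfies (A3), and $\kappa>\kappa_\tau$. The sequence depends only on $P$, $x$ and $\tau$.*

Since $\kappa_\tau\downarrow0$ as $\tau\downarrow1/2$, no positive exponent is available under PMC with $\tau=1/2$.

We call $w_n$ the *optimal half-width* at $(x,s)$ for a class of designs if two things hold. First, $W_n(x,s)\le(1+o_{\mathbb P}(1))w_n$ for every design in the class. Second, for some design in the class and every $\eta>0$, there are models with $\mu\equiv0$ in which every honest interval satisfies
$$\liminf_{n\to\infty}\mathbb P\big(|I_n|\ge2(1-\eta)w_n\big)\ge1-2\alpha.$$

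**Corollary 2.** *Suppose that $-\log\phi_x(h)\sim c_xh^{-a}$ as $h\downarrow0$, where $a,c_x>0$. For the class of designs with marginal law $P$ that satisfy (A3) and (A4), the optimal half-width is*
$$L\left\{\frac{2\tau}{2\tau-1}\cdot\frac{c_x}{\log n}\right\}^{\beta/a}.$$
*For any one such design that satisfies (A5) at $x$ with $\tau\ge1$, or the moment condition of Theorem 2(c), it is $L(c_x/\log n)^{\beta/a}$.*

For these laws, the exact worst-case cost of PMC dependence is the factor $\{2\tau/(2\tau-1)\}^{\beta/a}$. To first order, one noisy site per timepoint is as informative as any number of noiseless sites.

When $\phi_x$ decays more slowly, the noise and the number of sites can enter the constant. The next theorem assumes only that $0<\phi_x(h)\to0$ as $h\downarrow0$ and that
$$\frac{\phi_x((1+\eta)h)}{\phi_x(h)\log(1/\phi_x(h))}\longrightarrow\infty\quad\text{as }h\downarrow0,\text{ for every }\eta>0. \tag{6}$$

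**Theorem 4.** *Assume (6), (A3) with $\tau>1$, (A4), and (A5) with $x\in\chi_0$. Suppose also that, for all $b>0$, the conditional probability given $\mathcal G_t$ that $S_t$ has a site within distance $b$ of $s$ is at most $C\nu_nb^d$. Define*
$$F_n(h)=n\,\phi_x(h)\,h^{2\beta}\min(1,\nu_nh^{\beta d/\gamma}),\qquad h_n=\inf\{h>0:F_n(h)\ge1\}.$$
*Then $Lh_n^\beta$ is the optimal half-width at $(x,s)$ for this design.*

For Euclidean covariates, uniformity costs a power of $\log n$ (Stone 1982). Under (6), uniformity over the whole space does not even change the leading constant.

## 4 Examples: covariates with infinitely many lags

Let $X_t=(Z_t,Z_{t-1},\dots)$ with iid standard normal $Z_j$, and let $\|x\|^2=\sum_{j\ge1}\zeta_j^{-2}x_j^2$. We take $\beta=1$, $x=0$, and one independent uniform site per timepoint.

**Polynomial weights.** If $\zeta_j=j$, then $\theta_2(m)=\sqrt2/(m+1)$. Thus $\tau=1$, which is outside the range of RDKR. The variable $\|X_t\|^2/\pi^2$ has the Cramér–von Mises limit law, so $-\log\phi_0(h)\sim\pi^2/(8h^2)$ (Anderson and Darling 1952). All moments of the norm of a Gaussian vector are comparable, so Theorem 2(c) applies with $\vartheta=1/2$. By Corollary 2, the optimal half-width is
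$$\pi L/\sqrt{8\log n}.$$
Another process with the same marginal law and the same $\tau$ forces a half-width $\sqrt2$ times as large. Our band attains both values without knowing which process produced the data.

**Geometric weights.** In their analysis of Delhi air pollution, RDKR discount the lags geometrically. We verify that Theorem 4 applies when $\zeta_j=\zeta^j$ with $\zeta>1$. Assumption (A3) holds for every $\tau$.

For small $h$, choose $J\asymp\log(1/h)$ so that the coordinates beyond $J$ have norm at most $h/J$ with probability at least $1/2$. Let $\phi^J$ be the centred small-ball function of the first $J$ coordinates. Scaling the Gaussian density gives $\phi^J(ah)\ge a^J\phi^J(h)$ for $a\le1$. Hence
$$\phi_0(h)\ge\tfrac12\phi^J((1-1/J)h)\ge\tfrac18\phi^J(h)\ge\tfrac18h^J\phi_0(1).$$
The first $j$ coordinates of $X_{t+j}$ are independent of $X_t$. So the $j$th summand in (A5) is at most $8\phi_0^2(h)$ for $j\ge J$, and at most $Ch\phi_0(h)$ for $j<J$. This proves (A5) at $0$ for small $h$, and it is trivial for $h$ bounded away from zero.

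To check (6), let $\eta\le1$. Dilate by $1+\eta$ the $D\asymp\log(1/h)$ coordinates with $\zeta_j^{-1}\ge h$. This maps $B(0,h)$ into $B(0,(1+\eta)h)$ and reduces the density by a factor of at most $e^{3/2}$. Hence $\phi_0((1+\eta)h)\ge e^{-3/2}(1+\eta)^D\phi_0(h)$. The display above gives $\log(1/\phi_0(h))=O(\log^2(1/h))$, so (6) holds.

## 5 Conclusion

Simultaneous inference in model (1) is possible over the whole covariate space and the whole spatial domain, even with sparse sites and errors that have only two moments. Under PMC alone, the worst-case effective sample size is $n^{1-1/(2\tau)+o(1)}$. Under the dependence conditions of RDKR and rapid variation, the simultaneous band is asymptotically as short as any honest pointwise interval.

We have not treated means with more than one derivative, or bands for $\sigma$. Our lower bounds also allow the least favourable spatial correlation, and a known correlation structure might permit shorter bands in the setting of Theorem 4.

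# Supplementary material

## S.1 Proofs of the results

### S.1.1 Proof of Proposition 1

Take orthonormal vectors $e_k$ and $e_{kj}$, for $k\ge1$ and $1\le j\le8^k$. Let $X_t$ equal the atom $e_k+e_{kj}/(4k)$ with probability $8^{-k}/\{k(k+1)\}$.

Given $n\ge2$, put $k=\lceil\log_2n\rceil$ and $h_n=1/(4k)$, so that $8^k\ge n^3$. With probability tending to one, no atom with this $k$ is drawn twice, and at least one is drawn with $\xi_t=1$. Let $I$ be the set of $j$ such that atom $(k,j)$ is not drawn with $\xi_t=-1$, and put
$$x=e_k+\frac{h_n}{|I|}\sum_{j\in I}e_{kj}.$$
The squared distance from $x$ to atom $(k,j)$ is $h_n^2(1-1/|I|)$ if $j\in I$, and $h_n^2(1+1/|I|)$ otherwise. All other atoms are at distance greater than one. So every observation in $B(x,h_n)$ has response $1$, and there is at least one such observation. Since $|I|\ge8^k/2$, we have $\phi_x(h_n)\ge1/\{2k(k+1)\}$. ∎

### S.1.2 Proof of Proposition 2

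Assume $A\ne\emptyset$, and put $y=(x-X_{t_0})/h$. Then $\|y\|\le1$ and $\|z-y\|=\|X_t-x\|/h$. A skipped point has $\|z-y\|>1$. Together with step 3, this gives both inclusions.

Let $\theta^*=(y,\|y\|^2)$. Then $\|\theta^*\|^2\le2$ and $f_{\theta^*}(z)=1+\eta-\|z-y\|^2$. This is at least $\eta$ if $\|z-y\|\le1$, and at most $-\eta$ if $\|z-y\|>1+\eta$.

At a correction, the reversed guess therefore satisfies $gf_{\theta^*}(z)\ge\eta$ and $gf_\theta(z)\le0$. Hence $g\langle\theta^*-\theta,\Phi(z)\rangle\ge\eta$. Since $\|\Phi(z)\|^2\le17$,
$$\|\theta^*-\theta-g\eta\Phi(z)/17\|^2\le\|\theta^*-\theta\|^2-\eta^2/17 .$$
There are thus at most $34/\eta^2$ corrections, and $|M|\le35/\eta^2$.

Given any nonempty $M$, run the algorithm from $t_0=\min M$ with the test in step 3 replaced by "$t\in M$". Let $a_t^M$ indicate whether $t$ is placed in $A$. This run does not use $x$, its decision at time $t$ uses only $X_1,\dots,X_t$, and it reproduces every run whose code is $M$. The last assertion follows from step 1. ∎

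### S.1.3 Proof of Theorem 1

The function $\psi$ is odd, strictly increasing and unbounded. It satisfies $e^{\psi(z)}\le1+z+z^2/2$ for all real $z$, because $(1+z+z^2/2)(1-z+z^2/2)\ge1$.

Fix a triple $k\in\mathcal K_n$, a cube $Q\in\mathcal Q_l$, a nonempty set $M$, an integer $N\in(2\Lambda,n]$ and a sign $\pm$. Define $v,\rho,\lambda$ by (2) with $t_0=\min M$. These are $\mathcal F_{t_0}$-measurable. The indicator $I_t=a_t^M\mathbf 1\{S_t\cap Q\ne\emptyset\}$ is $\mathcal F_t$-measurable and vanishes for $t<t_0$.

When $I_t=1$, put $e_t=\sigma(X_t,u_t)\epsilon_t(u_t)$. By (A1) and Proposition 2, it has conditional mean zero and conditional variance at most $v^2$. So on $\{I_t=1\}$,
$$\mathbb E\big[e^{\psi(\lambda(\pm e_t-\rho))}\mid\mathcal F_t\big]\le1-\lambda\rho+\frac{\lambda^2(v^2+\rho^2)}2=1-\frac{\rho^2}{2(v^2+\rho^2)}=1-\frac\Lambda N .$$
Successive conditioning gives
$$\mathbb E\exp\Big(\sum_tI_t\{\psi(\lambda(\pm e_t-\rho))+\Lambda/N\}\Big)\le1.$$
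By Markov's inequality, the event
$$\sum_tI_t=N\quad\text{and}\quad\sum_tI_t\,\psi(\lambda(\pm e_t-\rho))\ge0 \tag{S.1}$$
has probability at most $e^{-\Lambda}$. Since $\sum_Mn^{-|M|}\le(1+1/n)^n\le e$, the union of all the events (S.1) has probability at most
$$10n^4\cdot n^d\cdot n\cdot2\cdot e\cdot n^{-d-5}\alpha/55<\alpha .$$

Suppose that none of them occurs. Take any $x,s,k$ with $N>2\Lambda$, and let $\omega$ be the supremum in (4), which we may assume finite. For the realized $Q$ and $M$ we have $T=\{t:I_t=1\}$, and $|Y_t(u_t)-\mu(x,s)-e_t|\le\omega$ for $t\in T$.

At $y=\mu(x,s)+\omega+\rho$, the sum in (3) is at most $\sum_{t\in T}\psi(\lambda(e_t-\rho))<0$. At $y=\mu(x,s)-\omega-\rho$, it is at least $-\sum_{t\in T}\psi(\lambda(-e_t-\rho))>0$. The root lies between these two values, which proves (4). Under (A2), $\omega+\rho\le W_{n,k}(x,s)$ for every $k$, including the selected one. ∎

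### S.1.4 Proof of Theorem 2

We must show that all balls of sufficient probability are visited often. The first lemma combines Proposition 2 with the symmetrization of Vapnik and Chervonenkis (1971). Given $u>0$, say that a tuple of points *fills* a set if at least $u$ of its entries lie in that set.

**Lemma 1.** *Let $\Xi_1,\dots,\Xi_K$ be independent random $m$-tuples in $\chi$. Fix $h>0$, $\eta\in(0,1]$ and $q\in(0,1]$ with $Kq\ge8$. Let $\mathcal X$ be a countable set such that $\mathbb P(\Xi_i\text{ fills }B(x,h))\ge q$ for all $i$ and all $x\in\mathcal X$. Then, except with probability*
$$2(2Km+1)^{35/\eta^2}e^{-Kq/16},$$
*every ball $B(x,(1+\eta)h)$ with $x\in\mathcal X$ is filled by at least $Kq/6$ tuples.*

*Proof.* Let $(\Xi_i')$ be an independent copy of $(\Xi_i)$. For fixed $x$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $Kq/2$ primed tuples fill $B(x,h)$. The failure probability is therefore at most $2\mathbb P(E)$. Here $E$ is the event that, for some $x\in\mathcal X$, at least $Kq/2$ primed tuples fill $B(x,h)$ while fewer than $Kq/6$ unprimed tuples fill $B(x,(1+\eta)h)$.

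Condition on all $2Km$ points and list them in a fixed order. As $x$ varies, Algorithm 1 applied to this list produces at most $(2Km+1)^{35/\eta^2}$ windows. Now exchange each pair $\Xi_i,\Xi_i'$ independently with probability $1/2$. This preserves the joint law.

For a window $A$, let $b$ and $b'$ count the unprimed and primed tuples with at least $u$ entries in $A$. The sum $D=b+b'$ is unaffected by the exchanges, and $b'-b$ is a sum of at most $D$ independent random signs. On $E$, some window has $b'\ge Kq/2$ and $b\le b'/3$. For that window, $D\ge Kq/2$ and $b'-b\ge D/2$. By Hoeffding's inequality, each window has this property with probability at most $e^{-Kq/16}$. A union bound finishes the proof. ∎

**Lemma 2.** *Assume (A3) and (A4), and let $\alpha\ge1/n$. Let $p\in(0,1/2]$, $\delta\in[1/n,1]$, $\eta\in\{1,\dots,1/n\}$ and positive integers $m$ and $l\le n^{a_0}$ depend on $n$. Put*
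$$n'=n\eta^2/\log n,\qquad q_n=\min(1,\nu_nl^{-d}).$$
*Suppose that $n'pq_n\to\infty$ and*
$$\sup_t\sup_{j\ge m}\mathbb P(\|X_t-X_t^{(j)}\|>\delta)=o(p). \tag{S.2}$$
*Suppose also that one of the following holds.*

- *(i) $n'p/m\to\infty$. In this case put $\chi_0=\chi$.*
- *(ii) (A5) holds, $mp\ge1$ and $n'/m\to\infty$.*

*Then, with probability tending to one, for all $s$ and all $x\in\chi_0$ with $\|x\|\le n$,*
$$W_n(x,s)\le L\{(1+\eta)^2r_x(p)+12\delta\}^\beta+L'l^{-\gamma}+\frac{C\bar\sigma(1+\|x\|)}{\sqrt{n'pq_n}} . \tag{S.3}$$

*Proof.* **Step 1: discretization.** Write $r=r_x(p)$. Then $\phi_x(r)\ge p$, and $r\le\|x\|+r_0(1/2)\le2n$ for large $n$. Choose $x'$ in a fixed countable dense set with $\|x-x'\|\le1/(2n)$. Let $h'$ be the least multiple of $1/n$ with $h'\ge r+1/(2n)$. Then
$$B(x,r)\subseteq B(x',h'),\qquad B(x',(1+\eta)h')\subseteq B(x,(1+\eta)r+4\delta).$$
Only $O(n^2)$ values of $h'$ occur. For each of them we shall apply Lemma 1 to the set of centres $x'$ that arise with it.

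**Step 2: visits of the covariates.** We replace the remote past by independent copies, as in Hörmann and Kokoszka (2010).

In case (i), let $\widetilde X_t=X_t^{(m)}$, using fresh copies of the innovations for each $t$. Each residue class modulo $m$ contains $K=\lfloor n/m\rfloor$ independent variables of law $P$. Apply Lemma 1 to each class, with tuples of length one, $u=1$ and $q=p$. Since $Kp/(\eta^{-2}\log n)\to\infty$, the failure probabilities sum to $o(1)$ over all classes and all $h'$. Otherwise each ball $B(x',(1+\eta)h')$ contains at least $mKp/6\ge np/12$ of the $\widetilde X_t$.

In case (ii), let $K=\lfloor n/(2m)\rfloor$. For $i\le K$ and $(2i-1)m<t\le2im$, form $\widetilde X_t$ by replacing all $Z_j$ with $j\le(2i-2)m$, using one fresh copy of the innovations for each $i$. The resulting $m$-tuples $\Xi_i$ are independent, and each has the law of the original block.

Let $V$ count the entries of $\Xi_i$ in $B(x,r)$, and put $\phi=\phi_x(r)$. Then $\mathbb EV=m\phi\ge1$, and (A5) gives
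$$\mathbb EV^2\le m\phi+2mC_0(\phi+m\phi^2)\le(1+4C_0)(m\phi)^2 .$$
By the Paley–Zygmund inequality, $\mathbb P(V\ge mp/2)\ge q:=1/\{4(1+4C_0)\}$. Apply Lemma 1 with $u=mp/2$. Since $K/(\eta^{-2}\log n)\to\infty$, the failure probabilities again sum to $o(1)$. Otherwise each ball $B(x',(1+\eta)h')$ contains at least $Kqmp/12\ge qnp/48$ of the $\widetilde X_t$.

In both cases, (S.2) and Markov's inequality show that only $o_{\mathbb P}(np)$ times have $\|X_t-\widetilde X_t\|>\delta$. This set of times does not depend on $x$. So there is $c_1>0$ such that, with probability tending to one, for all $x$ under consideration,
$$\#\{t\le n:\|X_t-x\|\le(1+\eta)r+5\delta\}\ge c_1np . \tag{S.4}$$

**Step 3: visits of the sites.** Fix a grid value $h$, a nonempty $M$ with $|M|\le35/\eta^2$, and $Q\in\mathcal Q_l$. Put $J_t=\mathbf 1\{S_t\cap Q\ne\emptyset\}$. By (A4), $\mathbb E[e^{-J_t}\mid\mathcal G_t]\le e^{-c_0q_n/2}$. Since $a_t^M$ is $\mathcal G_t$-measurable, $\mathbb E\exp\{\sum_ta_t^M(c_0q_n/2-J_t)\}\le1$. Hence
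$$\mathbb P\Big(\sum_ta_t^M\ge c_1np,\ \ \sum_ta_t^MJ_t\le\frac{c_0c_1npq_n}4\Big)\le e^{-c_0c_1npq_n/4}.$$
There are at most $10n^{d+2}(n+1)^{35/\eta^2}$ choices of $(h,M,Q)$, and $n'pq_n\to\infty$. So with probability tending to one, none of these events occurs.

**Step 4: the width.** Given $x$, let $h$ be the least multiple of $1/n$ with $h\ge(1+\eta)r+5\delta$. Then $h\le(1+\eta)r+6\delta\le10n$, so $k=(h,\eta,l)\in\mathcal K_n$. Proposition 2 and (S.4) give $|A|\ge c_1np$, and Step 3 gives $N\ge c_0c_1npq_n/4$ for every $s$.

Since $\Lambda\le C\eta^{-2}\log n$, we have $\Lambda/N\le C/(n'pq_n)\to0$. Also $v\le\bar\sigma(1+\|x\|+3h)\le C\bar\sigma(1+\|x\|)$. Substituting these bounds into $W_n\le W_{n,k}$ gives (S.3). ∎

We now bound the coupling error. Let $\mathbb E_j$ denote expectation given $Z_{t-j},\dots,Z_t$. The martingale differences $(\mathbb E_j-\mathbb E_{j-1})X_t=\mathbb E_j(X_t-X_t^{*j})$ are orthogonal and have $L^2$ norm at most $\theta_2(j)$. Given the last $m$ innovations, $X_t^{(m)}$ is an independent copy of $X_t$. Therefore
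$$\mathbb E\|X_t-X_t^{(m)}\|^2=2\,\mathbb E\|X_t-\mathbb E_{m-1}X_t\|^2\le2\sum_{j\ge m}\theta_2^2(j)=O(m^{1-2\tau}). \tag{S.5}$$
So (S.2) holds whenever $m^{1-2\tau}\delta^{-2}=o(p)$.

Take $p=n^{-\kappa}$, $m=\lceil n^b\rceil$ and $1/\eta=1/\delta=l=\lceil n^a\rceil$. We choose $b$ as follows, and then take $a>0$ sufficiently small.

- In case (a), take $\kappa/(2\tau-1)<b<1-\kappa$, which is possible exactly when $\kappa<\kappa_\tau$. Then (S.2) and (i) hold.
- In case (b), take $\max\{\kappa,\kappa/(2\tau-1)\}<b<1$. Then (S.2) and (ii) hold.
- In case (c), take $0<b<1-\kappa$, so that (i) holds. The left side of (S.2) is $O(n^{-q(b\vartheta-a)})$, which is $o(p)$ for $a<b\vartheta$ and large $q$.

In each case, $n'pq_n\ge cn^{1-\kappa-(d+2)a}/\log n$, which grows polynomially for small $a$. The first term of (S.3) is at most $Lr^\beta+L(3\eta r+12\delta)^\beta$, and $r\le\|x\|+C$. This proves (5). Factors of order $n^{o(1)}$ in $L'$ and $\bar\sigma$ are absorbed by decreasing $c$. ∎

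### S.1.5 Proof of Corollary 1

On $\chi_n$ we have $r_x(n^{-\kappa})\le h_n$. Theorem 2, which does not use (A2), gives $\sup_{\chi_n\times\mathcal S}W_n\to0$ in probability. With the stated inputs, the selected values of $(1+\eta)h$, $1/l$ and $\rho$ are each at most $W_n(x,s)$. For large $n$, (A1) holds with $\log n$ in place of $\bar\sigma$, so (4) holds with probability at least $1-1/n$. Uniform continuity of $\mu$ on $B(0,R+1)\times\mathcal S$ completes the proof. ∎

### S.1.6 Proof of Theorem 3

We use the standard reduction to indistinguishable alternatives (see Low 1997). Put $p=n^{-\kappa}$ and $h=r_x(p)$. The functions
$$\mu_\pm(y,u)=\pm L(h^\beta-\|y-x\|^\beta)_+$$
satisfy (A2). Generate noiseless data for $\mu_+$, $\mu_-$ and $0$ from the same design. The three datasets coincide outside the event $E_n=\{\min_{t\le n}\|X_t-x\|<h\}$. By honesty at $\mu_+$ and $\mu_-$, the interval computed under $\mu\equiv0$ contains both $\pm Lh^\beta$ with probability at least $1-2\alpha-\mathbb P(E_n)$. It remains to prove that $\mathbb P(E_n)\to0$.

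In case (a), $\mathbb P(E_n)\le np\to0$. For case (b) we construct a process whose close approaches to $x$ are rare but last a long time.

**Construction.** By disintegration, there is a measurable map $H$ with $\|H(r,v)-x\|=r$ such that $H(r_x(U),V)$ has law $P$ when $U$ and $V$ are independent and uniform on $(0,1)$. Let $Z_t=(U_t,V_t)$ be iid pairs of this kind. Call the lag $j\ge0$ *active* at time $t$ if $U_{t-j}\le(j+1)^{-2\tau}$. Lag $0$ is always active. Since $2\tau>1$, almost surely only finitely many lags are active. Put
$$R_t=\min\{U_{t-j}:j\text{ is active at time }t\}.$$
Its distribution function $F$ is continuous, because $R_t$ equals one of countably many uniform variables. Thus $F(R_t)$ is uniform, and
$$X_t=H\big(r_x(F(R_t)),V_t\big)$$
is strictly stationary with marginal law $P$.

**The PMC condition.** Fix $m\ge1$, and let $R^\circ$ be the minimum defining $R_t$ with lag $m$ omitted. It is independent of $U_{t-m}$ and of its replacement. Replacing $Z_{t-m}$ changes $X_t$ only if one of these two variables is at most $(m+1)^{-2\tau}$. Both $X_t$ and $X_t^{*m}$ lie within distance $r_x(F(R^\circ))$ of $x$. Hence
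$$\theta_2^2(m)\le8(m+1)^{-2\tau}\,\mathbb E\,r_x^2(F(R^\circ)).$$
The event that lag $m$ is inactive is independent of $R^\circ$, has probability at least $1/2$, and implies $R^\circ=R_t$. So $\mathbb E\,r_x^2(F(R^\circ))\le2\,\mathbb E\|X_t-x\|^2$, and (A3) holds.

**The probability of a visit.** Choose $u\in(0,1)$ with $F(u)=p$. On $E_n$, we have $R_t<u$ for some $t\in\{1,\dots,n\}$. Let $U_i$ attain this minimum. If $i\le0$, then $U_i\le(t-i+1)^{-2\tau}\le(1-i)^{-2\tau}$, and so $R_0<u$. Otherwise $1\le i\le n$ and $U_i<u$. Hence $\mathbb P(E_n)\le p+nu$.

Let $J=\lfloor u^{-1/(2\tau)}\rfloor$. Any lag $j<J$ with $U_{t-j}\le u$ is active. Since $Ju\le1$,
$$p=F(u)\ge1-(1-u)^J\ge Ju/2\ge u^{\kappa_\tau}/4 .$$
Therefore $\mathbb P(E_n)\le p+n(4p)^{1/\kappa_\tau}$, which tends to zero when $\kappa>\kappa_\tau$. ∎

### S.1.7 Proof of Corollary 2

The hypothesis gives $r_x(n^{-\kappa})\sim\{c_x/(\kappa\log n)\}^{1/a}$ for every $\kappa>0$, so the second term of (5) is negligible. For the first claim, let $\kappa\uparrow\kappa_\tau$ in Theorem 2(a) and $\kappa\downarrow\kappa_\tau$ in Theorem 3(b). For the second, let $\kappa\uparrow1$ in Theorem 2(b) or 2(c), and $\kappa\downarrow1$ in Theorem 3(a). ∎

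### S.1.8 Proof of Theorem 4

The function $F_n$ is nondecreasing and right-continuous. We have $0<h_n\to0$ and $F_n(h_n)\ge1$. By (6), $\phi_x(2h)/\phi_x(h)\to\infty$, so $\phi_x(h)=o(h^j)$ for every $j$. Since $n\phi_x(h_n)\ge1$ for large $n$, it follows that $h_n=n^{-o(1)}$.

**Upper bound.** Fix $\eta$ with $1/\eta$ an integer. In Lemma 2 take
$$p=\phi_x((1+\eta)h_n),\qquad m=\lceil1/p\rceil,\qquad\delta=\eta h_n,\qquad l=\lceil(\eta h_n^\beta)^{-1/\gamma}\rceil .$$
For large $n$ we have $p\le1/2$, $\delta\ge1/n$ and $l\le n^{a_0}$. With a constant $c$ depending on $\eta$,
$$n'pq_nh_n^{2\beta}\ge\frac{c\,F_n(h_n)}{\log n}\cdot\frac{\phi_x((1+\eta)h_n)}{\phi_x(h_n)}\longrightarrow\infty .$$
Indeed, along those $n$ with $\phi_x(h_n)\le n^{-1/2}$, the divergence follows from (6). Along the others, $F_n(h_n)\ge n^{1/2-o(1)}$.

In particular $n'p\to\infty$, so condition (ii) holds. Since $\tau>1$ and $p=o(h_n^j)$ for every $j$, we have $m^{1-2\tau}\delta^{-2}\le p\cdot p^{2\tau-2}\delta^{-2}=o(p)$. Thus (S.2) follows from (S.5). As $r_x(p)\le(1+\eta)h_n$, Lemma 2 gives, with probability tending to one,
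$$W_n(x,s)\le h_n^\beta\Big[L\{(1+\eta)^3+12\eta\}^\beta+L'\eta+o(1)\Big].$$
Since $\eta$ is arbitrarily small, $W_n(x,s)\le(1+o_{\mathbb P}(1))Lh_n^\beta$.

**Lower bound.** Fix $\eta\in(0,1)$, and put
$$h=(1-\eta)h_n,\qquad w=Lh^\beta,\qquad b=(w/L')^{1/\gamma}.$$
We have $F_n((1-\eta/2)h_n)<1$, and (6) gives $\phi_x(h)/\phi_x((1-\eta/2)h_n)\to0$. Hence $F_n(h)\to0$.

Let $\Gamma(u)=(1-|u-s|^\gamma/b^\gamma)_+$, and define
$$\mu_\pm(y,u)=\pm(w-L\|y-x\|^\beta)_+\,\Gamma(u),\qquad\sigma(y,u)=\bar\sigma\,\Gamma(u),\qquad\epsilon_t(u)=\xi_t ,$$
where the $\xi_t$ are iid standard normal and independent of the design. Since $wb^{-\gamma}=L'$, these models satisfy (A1) and (A2). So does the model with the same noise and $\mu\equiv0$.

Condition on the design. If $\Gamma$ vanishes on $S_t$, all responses at time $t$ are zero. Otherwise they are equivalent to a single normal observation with variance $\bar\sigma^2$ and mean $0$ or $\pm(w-L\|X_t-x\|^\beta)_+$. The Kullback–Leibler divergence between the null model and either alternative is therefore at most
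$$\frac{nw^2}{2\bar\sigma^2}\,\phi_x(h)\min(1,C\nu_nb^d)=O(F_n(h))\longrightarrow0 .$$
By Pinsker's inequality and honesty at $\mu_\pm$, under the null model the interval contains both $w$ and $-w$ with probability at least $1-2\alpha-o(1)$. Since $w\ge(1-\eta)Lh_n^\beta$, the proof is complete. ∎
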